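# Robust stability implies strong regularity for symmetric variational inequalities over polyhedric sets in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 49K40, 47J20, 90C31.

*Key words and phrases.* Variational inequalities, reflexive Banach spaces, polyhedric sets, Lipschitz-like property, strong regularity, KKT systems.

**Abstract**

For variational inequalities over polyhedra in $\mathbb R^n$, Dontchev and Rockafellar proved that the Lipschitz-like (Aubin) property of the canonically perturbed solution map is equivalent to strong regularity. Henrion, Mordukhovich and Nam asked whether this remains true in infinite dimensions. We prove that it does whenever the Jacobian $A$ is symmetric, for every polyhedric set in a reflexive Banach space. No compactness, coercivity or local optimality is assumed. The result covers potential problems with obstacle or box constraints, and KKT systems of smooth programs with polyhedric constraints. Symmetry can be relaxed to $\ell\|A-A^*\|<2$, where $\ell$ is the exact Lipschitzian bound of the linearized problem, and the constant $2$ is sharp. For symmetric problems over an arbitrary closed convex cone, at the vertex and with zero normal vector, we also give an explicit stability criterion and, in Hilbert spaces, the exact bound.

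## 1 Introduction

Consider the parametric variational inequality

$$0\in f(p,x)+N(x;\Theta),\tag{1.1}$$

where $\Theta$ is a closed convex subset of a Banach space $X$, the parameter $p$ ranges over a Banach space $Z$, and $f\colon Z\times X\to X^*$. Let $S(p)$ be its solution set. Given $\bar x\in S(\bar p)$, put $A:=\nabla_xf(\bar p,\bar x)$, $\bar y:=-f(\bar p,\bar x)$ and $\bar q:=A\bar x+\bar y$. The linearized problem has the solution map

$$\Sigma(q):=\{x\in\Theta\mid q\in Ax+N(x;\Theta)\},\qquad q\in X^*.\tag{1.2}$$

Two notions of stability are in common use. The *Lipschitz-like property*, or robust stability, is the one that coderivatives detect, and it allows multiple solutions. Robinson's *strong regularity* [14] requires $\Sigma$ to be locally single-valued and Lipschitz continuous.

Dontchev and Rockafellar [4] discovered that the two notions coincide for $\Sigma$ when $\Theta$ is a polyhedron in $\mathbb R^n$. Ioffe [9] gave another proof. Ma and Sun [10] extended the theorem to $C^2$-cone reducible sets in $\mathbb R^n$, and showed that it fails for general convex sets even when $f$ is a gradient. These proofs depend on the face structure of finite-dimensional polyhedra or on topological degree.

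Henrion, Mordukhovich and Nam [8] studied robust stability of (1.1) over polyhedra in reflexive spaces. In [8, Remark 5.10] they asked whether the equivalence with strong regularity holds in infinite dimensions. Some restriction on $A$ is needed, as a surjective noninjective operator with $\Theta=X$ shows. For finitely many constraints and symmetric $A$, one can eliminate the lineality space and return to [4]. The substantial case is that of infinitely many constraints. Its natural setting is the class of *polyhedric sets* of Haraux [7] and Mignot [11], which contains polyhedra, boxes in $L^p$ and obstacle sets in $H_0^1$.

Our main result, Theorem 4.4, is the following.

> *Let $X$ be reflexive, $\Theta$ polyhedric and $A$ symmetric. If $\Sigma$ is Lipschitz-like around $(\bar q,\bar x)$, then it is locally single-valued there.*

Symmetry is automatic for stationarity and KKT systems of $C^2$ optimization problems. Stability theory over polyhedric sets often assumes in addition that $A$ generates a Legendre form [1, 13]. We make no such assumption, and $A$ may have infinitely many positive and negative directions.

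The proof replaces degree theory by a monotonicity argument. Given two distinct solutions, we shrink the normal vector at one of them and follow the other. The pair carries two nonnegative gaps $\alpha$ and $\beta$. A copositivity theorem shows that $\beta$ grows at most slowly during this deformation. Symmetry forces $\beta-\alpha$ to grow quickly, which is impossible.

Section 2 collects definitions and standard tools. Section 3 derives second-order estimates on critical cones, and Section 4 proves the main theorem. Section 5 treats parametric problems, KKT systems, cones and nonsymmetric Jacobians.

Throughout, $X$ is a real *reflexive* Banach space and $A\colon X\to X^*$ is bounded and linear. It is *symmetric* if $A^*=A$. We write $K^\circ$ for the negative polar of a cone $K$, $L^\perp$ for an annihilator, and $\mathbb B$ for the closed unit ball. For a closed subspace $L$, the compression $A_L\colon L\to L^*$ is given by $A_Lu:=(Au)|_L$. Products carry the sum norm. Finally,

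$$G:=\operatorname{gph}N(\cdot;\Theta),\qquad E_q(x):=\tfrac12\langle Ax,x\rangle-\langle q,x\rangle .$$

## 2 Basic Definitions and Preliminaries

A mapping $\Sigma$ is *Lipschitz-like* around $(\bar q,\bar x)\in\operatorname{gph}\Sigma$ with modulus $\ell$ if there are neighborhoods $U$ of $\bar q$ and $V$ of $\bar x$ such that

$$\Sigma(q)\cap V\subset\Sigma(q')+\ell\|q-q'\|\mathbb B\quad\text{for all }q,q'\in U.$$

The infimum of such $\ell$ is the exact bound $\operatorname{lip}\Sigma(\bar q,\bar x)$. The mapping has a *Lipschitzian localization* if $q\mapsto\Sigma(q)\cap V$ is single-valued and Lipschitz continuous on $U$ for some such neighborhoods. Equivalently, it is Lipschitz-like and locally at most single-valued. *Strong regularity* of (1.1) means that (1.2) has a Lipschitzian localization around $(\bar q,\bar x)$.

For $x\in\Theta$ let $R(x):=\mathbb R_+(\Theta-x)$, $T(x):=\operatorname{cl}R(x)$, $N(x):=N(x;\Theta)=T(x)^\circ$ and $L(x):=T(x)\cap(-T(x))$. The *critical cone* at $(x,y)\in G$ is

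$$K(x,y):=T(x)\cap\{y\}^\perp .$$

Its lineality space is $L(x)$, whatever $y$ is. Moreover,

$$K(x,y)^\circ=\operatorname{cl}\big(N(x)-\mathbb R_+y\big),\qquad K(x,ty)=K(x,y)\quad(t>0).\tag{2.1}$$

The set $\Theta$ is *polyhedric at* $(x,y)$ if $R(x)\cap\{y\}^\perp$ is dense in $K(x,y)$. It is *polyhedric around* $(\bar x,\bar y)$ if this holds at all nearby points of $G$, and *polyhedric* if it holds on all of $G$. Finite products of polyhedric sets are polyhedric. See [1, 16] for examples.

We use two variational principles, due to Ekeland [6] and to Brøndsted and Rockafellar [2].

**Theorem 2.1 (variational principles).**

(i) *Let $\psi$ be a real continuous function, bounded below on a complete metric space. For any point $z_0$ and any $\varepsilon>0$ there is $z$ that minimizes $\psi+\varepsilon d(\cdot,z)$ and satisfies $\psi(z)+\varepsilon d(z,z_0)\le\psi(z_0)$.*

(ii) *Let $\Gamma\subset X$ be closed and convex, $z\in\Gamma$, and $\sup_\Gamma\langle z^*,\cdot\rangle\le\langle z^*,z\rangle+\delta_1\delta_2$ with $\delta_1,\delta_2\ge0$. Then there are $\hat z\in\Gamma$ and $\hat z^*\in N(\hat z;\Gamma)$ with $\|\hat z-z\|\le\delta_1$ and $\|\hat z^*-z^*\|\le\delta_2$.*

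The following perturbation results can be found in [5, Chapter 5]. The second goes back to [14].

**Theorem 2.2 (stability under perturbations).**

(i) *Let $F$ be a closed-graph mapping between Banach spaces with $\operatorname{lip}F^{-1}(\bar q,\bar x)\le\ell$. Let $g$ be Lipschitz continuous near $\bar x$ with constant $\sigma$, where $\sigma\ell<1$. Then $(F+g)^{-1}$ is Lipschitz-like around $(\bar q+g(\bar x),\bar x)$, with exact bound at most $\ell/(1-\sigma\ell)$. It has a Lipschitzian localization if $F^{-1}$ has one.*

(ii) *If $f$ is strictly differentiable at $(\bar p,\bar x)$ and (1.1) is strongly regular there, then $S$ has a Lipschitzian localization around $(\bar p,\bar x)$.*

## 3 Second-Order Estimates on Critical Cones

In Sections 3 and 4 the operator $A$ is *symmetric*. We first record what robust stability says about critical cones.

**Proposition 3.1 (critical cone estimate).** *Let $\Sigma$ be Lipschitz-like around $(\bar q,\bar x)$ with modulus $\kappa>0$. If $(x,y)\in G$ is close enough to $(\bar x,\bar y)$ and $\Theta$ is polyhedric at $(x,y)$, then*

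$$\|u\|\le\kappa\|Au-v\|\quad\text{for all }u\in K(x,y),\ v\in K(x,y)^\circ.\tag{3.1}$$

**Proof.** By density we may assume that $x+su\in\Theta$ for some $s>0$, and that $v=\nu-\lambda y$ with $\nu\in N(x)$ and $\lambda\ge0$. Fix a unit vector $e\in X^*$. For small $\tau>0$ there is $(x+\xi,y+\eta)\in G$ with $A\xi+\eta=\tau e$ and $\|\xi\|\le\kappa\tau$. Since $\langle y,\xi\rangle\le0\le\langle y+\eta,\xi\rangle$, we have

$$\langle v,\xi\rangle\le-\lambda\langle y,\xi\rangle\le\lambda\langle\eta,\xi\rangle,\qquad s\langle\eta,u\rangle=\langle y+\eta,su\rangle\le\langle y+\eta,\xi\rangle\le\langle\eta,\xi\rangle .$$

Both upper bounds are $O(\tau^2)$. Hence

$$\tau\langle e,u\rangle=\langle Au-v,\xi\rangle+\langle v,\xi\rangle+\langle\eta,u\rangle\le\kappa\tau\|Au-v\|+O(\tau^2).$$

Divide by $\tau$, let $\tau\downarrow0$, and take the supremum over $e$. $\triangle$

From now on $m:=1+\kappa+\kappa\|A\|$. Varying the normal vector strengthens (3.1).

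**Lemma 3.2 (estimate with a complementarity gap).** *Let $(x,y)\in G$, and suppose that (3.1) holds at $(x,\hat y)$ for all $\hat y\in N(x)$ near $y$. Then $K:=K(x,y)$ satisfies*

$$\|u\|\le\kappa\|Au+\nu-\nu'\|+m\sqrt{-\langle\nu,u\rangle}\quad\text{for all }u\in K,\ \nu,\nu'\in K^\circ.\tag{3.2}$$

**Proof.** By (2.1) we may assume that $\mu:=\nu+\lambda y$ and $\mu':=\nu'+\lambda y$ belong to $N(x)$ for all large $\lambda$. Put $\delta:=\sqrt{-\langle\nu,u\rangle}=\sqrt{-\langle\mu,u\rangle}$. Theorem 2.1(ii), applied to $T(x)$, gives $\hat u\in T(x)$ and $\hat\mu\in N(x)$ with

$$\langle\hat\mu,\hat u\rangle=0,\qquad\|\hat u-u\|\le\delta,\qquad\|\hat\mu-\mu\|\le\delta .$$

For large $\lambda$ the vector $\hat y:=\hat\mu/\lambda$ is close to $y$. Also $\hat u\in K(x,\hat y)$ and $\mu'-\hat\mu\in K(x,\hat y)^\circ$. By (3.1),

$$\|\hat u\|\le\kappa\|A\hat u+\hat\mu-\mu'\|\le\kappa\|Au+\nu-\nu'\|+\kappa(1+\|A\|)\delta,$$

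and (3.2) follows. $\triangle$

The next theorem turns the norm estimate (3.2) into information about the sign of the quadratic form.

**Theorem 3.3 (copositivity modulo the lineality space).** *Let a closed convex cone $K\subset X$ satisfy (3.2), and let $L:=K\cap(-K)$. Then*

$$\langle Au,u\rangle\ge-\kappa\operatorname{dist}(Au;L^\perp)^2\quad\text{for all }u\in K.\tag{3.3}$$

**Proof.** Fix $\lambda>0$. For $z=(u,\nu,\nu')\in\mathcal P:=K\times K^\circ\times K^\circ$ put

$$\rho:=Au+\nu-\nu',\qquad g(z):=-\langle\nu,u\rangle+\lambda\|\rho\|^2 .$$

By (3.2), $\|u\|^2$ is bounded by a multiple of $g(z)$. Hence there is a least $\sigma\ge0$ such that $\langle Au,u\rangle+\sigma g(z)\ge0$ on $\mathcal P$. We claim that $\sigma\lambda\le\kappa$.

Suppose that $\sigma\lambda>\kappa$, and consider on $\mathcal P$ the function

$$\psi(z):=\langle Au,u\rangle+\tfrac12g(z)^2\ \ge\ -\tfrac12\sigma^2+\tfrac12\big(g(z)-\sigma\big)^2 .$$

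Both $\langle Au,u\rangle$ and $g$ are homogeneous of degree two, so the minimality of $\sigma$ gives $\inf\psi=-\sigma^2/2<0$.

Choose $z_n^0$ with $\psi(z_n^0)\le\inf\psi+1/n$. Apply Theorem 2.1(i) with $\varepsilon_n:=n^{-1}(1+\|z_n^0\|)^{-1}$. The resulting points $z_n=(u_n,\nu_n,\nu_n')$ satisfy

$$\psi(z_n)\to\inf\psi,\qquad\varepsilon_n\|z_n\|\to0,\qquad\sigma_n:=g(z_n)\to\sigma .$$

In particular, $u_n$ and $\rho_n$ are bounded.

The directional derivative of $\psi$ at $z_n$ is continuous and sublinear, and $\mathcal P$ is convex. The sum rule of convex analysis therefore provides

$$w_n\in\sigma_n\lambda\,\partial\|\cdot\|^2(\rho_n)\subset X,\quad\mu_n\in K^\circ\cap\{u_n\}^\perp,\quad a_n\in K\cap\{\nu_n\}^\perp,\quad b_n\in K\cap\{\nu_n'\}^\perp$$

such that

$$2Au_n-\sigma_n\nu_n+Aw_n+\mu_n=O(\varepsilon_n),\quad a_n=\sigma_nu_n-w_n+O(\varepsilon_n),\quad b_n=w_n+O(\varepsilon_n).\tag{3.4}$$

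Here $\|w_n\|=2\sigma_n\lambda\|\rho_n\|$. The first relation gives $\varepsilon_n\|\mu_n\|\to0$. The other two give $a_n+b_n=\sigma_nu_n+O(\varepsilon_n)$, so

$$0\le-\langle2\nu_n'+\mu_n,b_n\rangle=-\langle\mu_n,b_n\rangle\le-\langle\mu_n,a_n+b_n\rangle\to0 .$$

Substituting $Au_n=\rho_n-\nu_n+\nu_n'$ in (3.4) yields

$$Ab_n+(2\nu_n'+\mu_n)-(\sigma_n+2)\nu_n=-2\rho_n+O(\varepsilon_n).$$

Now (3.2), applied to $b_n$, gives $2\sigma_n\lambda\|\rho_n\|\le2\kappa\|\rho_n\|+o(1)$. Thus $\rho_n\to0$ and $b_n\to0$. It follows that

$$Aa_n+\sigma_n\nu_n-\sigma_n\nu_n'=\sigma_n\rho_n-Ab_n+O(\varepsilon_n)\to0 .$$

Since $\langle\nu_n,a_n\rangle=0$, a second use of (3.2) gives $a_n\to0$. Then $u_n\to0$, contrary to $\psi(z_n)\to\inf\psi<0$. This proves the claim.

Consequently, $\langle Au,u\rangle\ge(\kappa/\lambda)\langle\nu,u\rangle-\kappa\|Au+\nu-\nu'\|^2$ on $\mathcal P$ for every $\lambda>0$. Let $\lambda\to\infty$ and use $\operatorname{cl}(K^\circ-K^\circ)=L^\perp$. $\triangle$

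Copositivity allows us to solve the problem over $K$ approximately by minimization.

**Lemma 3.4 (approximate solvability over cones).** *In the setting of Theorem 3.3, put $M:=\{u\in X\mid Au\in L^\perp\}$.*

(i) *$A_L$ is an isomorphism with $\|A_L^{-1}\|\le\kappa$, and $X=L\oplus M$.*

(ii) *For all $q\in X^*$ and $\varepsilon>0$ there are $u\in K$ and $v\in K^\circ$ with*

$$\langle v,u\rangle=0,\qquad\|Au+v-q\|\le\varepsilon,\qquad\|u\|\le\kappa\|Au+v\|.\tag{3.5}$$

*If $q\in L^\perp$ and $w\in K\cap M$ is given, one can also achieve $E_q(u)\le E_q(w)+\varepsilon$.*

**Proof.** For $u\in L$ the last term of (3.2) vanishes, so $\|u\|\le\kappa\operatorname{dist}(Au;L^\perp)=\kappa\|A_Lu\|$. A symmetric operator that is bounded below on a reflexive space is onto. This proves (i). The projection $Pu:=u-A_L^{-1}((Au)|_L)$ onto $M$ maps $K$ onto $K\cap M$.

The last inequality in (3.5) follows from (3.2) for every complementary pair. Adding an element of $L$ to $u$ preserves complementarity, so by (i) we may assume that $q\in L^\perp$.

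For $\delta>0$ the function $E_q+\delta\|\cdot\|^2$ is bounded below on $K\cap M$ by (3.3). Apply Theorem 2.1(i) with starting point $w$, taking $w=0$ if none is given. We obtain $u\in K\cap M$ with $E_q(u)\le E_q(w)+\delta\|w\|^2$ and

$$\langle q-Au,z-u\rangle=\langle q-Au,Pz-u\rangle\le\delta(1+2\|u\|)\|P\|\,\|z-u\|\quad\text{for all }z\in K.$$

The equality holds because $q-Au\in L^\perp$. Hence some $v\in N(u;K)$ satisfies $\|Au+v-q\|\le\delta(1+2\|u\|)\|P\|$. Since $\|u\|\le\kappa\|Au+v\|$, the vectors $u$ remain bounded as $\delta\downarrow0$. This proves (ii). $\triangle$

## 4 Local Uniqueness for Linear Variational Inequalities over Polyhedric Sets

We work under the following hypothesis.

**(H)** There are $r,\kappa>0$ such that $\Theta$ is polyhedric and (3.1) holds at every $(x,y)\in G$ with $\|x-\bar x\|<2r$ and $\|y-\bar y\|<2r$.

Let $G_0$ consist of the pairs $(x,ty)$ with $(x,y)$ as in (H) and $t>0$. This set is relatively open in $G$. By (2.1), polyhedricity and (3.1) hold throughout $G_0$. Thus Lemma 3.2, Theorem 3.3 and Lemma 3.4 apply to every critical cone over $G_0$.

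**Lemma 4.1 (stability along rays of normals).** *Assume (H), and let $(x,y)\in G_0$.*

(i) *If $u\in K(x,y)$, $v\in K(x,y)^\circ$ and $\langle v,u\rangle=0$, then $\operatorname{dist}((x+\tau u,y+\tau v);G)=o(\tau)$ as $\tau\downarrow0$.*

(ii) *For all $(x',y')\in G$ near $(x,y)$ and all $q$ near $Ax+y$, there is $\hat x\in\Sigma(q)$ with $\|\hat x-x'\|\le2m\|Ax'+y'-q\|$.*

**Proof.** (i) Approximate $u$ by $u_0\in R(x)\cap\{y\}^\perp$ and $v$ by $v_0\in N(x)-\mathbb R_+y$. For small $\tau$ we have $x+\tau u_0\in\Theta$ and $y+\tau v_0\in N(x)$. Therefore

$$\sup_\Theta\langle y+\tau v_0,\cdot\rangle=\langle y+\tau v_0,x+\tau u_0\rangle+\tau^2|\langle v_0,u_0\rangle| .$$

By Theorem 2.1(ii), the pair $(x+\tau u_0,y+\tau v_0)$ is within $2\tau|\langle v_0,u_0\rangle|^{1/2}$ of $G$. Letting $(u_0,v_0)\to(u,v)$ proves (i).

(ii) Apply Theorem 2.1(i) to the residual $(\xi,\eta)\mapsto\|A\xi+\eta-q\|$ on $G$, with starting point $(x',y')$ and $\varepsilon=1/(2m)$. The resulting pair $(\hat x,\hat y)$ lies within $2m\|Ax'+y'-q\|$ of $(x',y')$, and hence in $G_0$.

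Suppose that $e:=q-A\hat x-\hat y\ne0$. Lemma 3.4 gives a complementary pair $(u,v)$ for $K(\hat x,\hat y)$ with $\|Au+v-e\|\le\|e\|/4$. Then $\|u\|+\|v\|\le m\|Au+v\|\le\frac54m\|e\|$. By (i), we can decrease the residual by $\frac34\tau\|e\|+o(\tau)$ while moving at most $\frac54m\tau\|e\|+o(\tau)$ in $G$. This contradicts the choice of $(\hat x,\hat y)$. $\triangle$

Our deformation will produce vectors that need not be critical, or even tangent, at the point under consideration. Polyhedricity at neighboring points extends Theorem 3.3 to them.

**Proposition 4.2 (copositivity in almost critical directions).** *Assume (H). Let $(x,y)\in G$ satisfy $\|x-\bar x\|<r$ and $\|y-\bar y\|<r$. Let $u\in K(x,y)$ and $v\in K(x,y)^\circ$ satisfy $\langle v,u\rangle=0$. Given $x_1\in\Theta$, put*

$$k:=x_1-x-u,\qquad\delta:=\langle y,x-x_1\rangle/r\ge0 .$$

*Then*

$$\langle Ak,k\rangle\ge-\kappa\big(\|Ak-v\|+\|A\|\delta\big)^2-\|A\|\delta\big(2\|k\|+\delta\big).\tag{4.1}$$

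**Proof.** Fix a small $\eta>0$. Choose $u_0\in R(x)\cap\{y\}^\perp$ with $\|u_0-u\|\le\eta$ and $|\langle v,u_0\rangle|\le\eta^2$. Then choose $\tau\in(0,\eta)$ such that $x+\tau u_0$ belongs to the face

$$\Gamma:=\{z\in\Theta\mid\langle y,z-x\rangle=0\}.$$

Since $\Gamma-x\subset K(x,y)$, we have $\sup_\Gamma\langle v,\cdot\rangle\le\langle v,x+\tau u_0\rangle+\tau\eta^2$. Theorem 2.1(ii) gives $x'\in\Gamma$ and $v'\in N(x';\Gamma)$ with

$$\|x'-x-\tau u_0\|\le\tau\eta,\qquad\|v'-v\|\le\eta .$$

Here $y\in N(x')$ and $\mathbb R_+(\Gamma-x')=R(x')\cap\{y\}^\perp$. Polyhedricity at $(x',y)$ shows that $v'\in K(x',y)^\circ\subset L(x')^\perp$.

The vector

$$k':=(x_1-x')+\tau^{-1}(x-x')$$

lies in $T(x')$, satisfies $-\langle y,k'\rangle=r\delta$, and tends to $k$ as $\eta\downarrow0$. Apply Theorem 2.1(ii) to the cone $T(x')$. It gives $y''\in N(x')$ and $k''\in K(x',y'')$ with $\|y''-y\|\le r$ and $\|k''-k'\|\le\delta$.

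Thus $(x',y'')\in G_0$. The lineality space of $K(x',y'')$ is still $L(x')$, so Theorem 3.3 yields

$$\langle Ak'',k''\rangle\ge-\kappa\|Ak''-v'\|^2\ge-\kappa\big(\|Ak'-v'\|+\|A\|\delta\big)^2 .$$

Finally, $\langle Ak',k'\rangle\ge\langle Ak'',k''\rangle-\|A\|\delta(2\|k'\|+\delta)$. Let $\eta\downarrow0$. $\triangle$

The last ingredient holds for every closed convex set $\Theta$.

**Lemma 4.3 (separation of energies).**

(i) *If $x\in\Sigma(q)$ and $x'\in\Sigma(q')$, then*

$$\big|E_{q'}(x')-E_q(x)+\langle q'-q,x\rangle\big|\le\|q'-q\|\,\|x'-x\|+\tfrac12\|A\|\,\|x'-x\|^2.\tag{4.2}$$

(ii) *Suppose that $\Sigma$ is Lipschitz-like around $(\bar q,\bar x)$ but has no Lipschitzian localization. Then there is $c>0$ such that one can find $q$ arbitrarily close to $\bar q$, and distinct $x_1,x_2\in\Sigma(q)$ arbitrarily close to $\bar x$, with*

$$2\big(E_q(x_1)-E_q(x_2)\big)\ge c\|x_2-x_1\|^2.\tag{4.3}$$

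**Proof.** (i) Put $\xi:=x'-x$. The expression inside the absolute value equals $E_{q'}(x')-E_{q'}(x)$. The variational inequality at $x'$ bounds it above by $-\frac12\langle A\xi,\xi\rangle$. The one at $x$ bounds it below by $\frac12\langle A\xi,\xi\rangle-\langle q'-q,\xi\rangle$.

(ii) Let $\ell>0$ be a modulus, $c_1:=\ell+\frac12\ell^2\|A\|$ and $\theta:=1/(4c_1)$. Arbitrarily near the reference pair there are $q_0$ and distinct $z_1,z_2\in\Sigma(q_0)$. Label them so that $E_{q_0}(z_1)\ge E_{q_0}(z_2)$, and put $d:=z_2-z_1$.

Choose $q$ with $\|q-q_0\|=\theta\|d\|$ and $\langle q-q_0,d\rangle=\theta\|d\|^2$. There are $x_i\in\Sigma(q)$ with $\|x_i-z_i\|\le\ell\theta\|d\|\le\|d\|/4$. By (4.2),

$$E_q(x_1)-E_q(x_2)\ge(\theta-2c_1\theta^2)\|d\|^2=\tfrac12\theta\|d\|^2 .$$

Since $\|x_2-x_1\|\le\frac32\|d\|$, we may take $c=4\theta/9$. $\triangle$

We can now prove the main theorem.

**Theorem 4.4 (robust stability implies strong regularity).** *Let $X$ be reflexive, $A$ symmetric, and $\Theta$ polyhedric around $(\bar x,\bar y)\in G$. Put $\bar q=A\bar x+\bar y$. The following are equivalent:*

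(a) *$\Sigma$ is Lipschitz-like around $(\bar q,\bar x)$.*

(b) *For some $\kappa>0$, estimate (3.1) holds at all $(x,y)\in G$ near $(\bar x,\bar y)$.*

(c) *$\Sigma$ has a Lipschitzian localization around $(\bar q,\bar x)$.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Proposition 3.1. Assume (b), so that (H) holds. Lemma 4.1(ii) gives (a). Suppose that (c) fails.

*Step 1: the family of pairs.* Take $c,q,x_1,x_2$ from Lemma 4.3(ii). Put $y_1:=q-Ax_1$, $s:=\|x_2-x_1\|$ and $a:=\|A\|$. For every $t>0$, the point $x_1$ solves the problem with right-hand side $Ax_1+ty_1$. A point $x=x_1+h$ solves the same problem exactly when

$$y:=y_1-t^{-1}Ah\in N(x_1+h).\tag{4.4}$$

Define the following smooth functions of $(t,h)$:

$$\alpha:=-\langle y_1,h\rangle,\qquad\beta:=\langle y,h\rangle=\langle y_1,h\rangle-t^{-1}\langle Ah,h\rangle,\qquad\gamma:=\beta-\alpha .$$

Under (4.4), both $\alpha$ and $\beta$ are nonnegative, so $\gamma\le\beta$. At the point $(1,x_2-x_1)$ we have $\gamma=2(E_q(x_1)-E_q(x_2))$, and hence

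$$cs^2\le\gamma\le\beta\le\alpha+\beta\le as^2 .$$

Put $\omega:=1+\kappa a$ and $t_0:=(c/a)^4$. Let $\mathcal M$ be the set of all $(t,h)\in(0,1]\times X$ satisfying (4.4) and

$$\|h\|\le s\,t^{-\omega},\qquad\gamma\ge cs^2t^{-1/2},\qquad\beta\le as^2t^{-1/4}.\tag{4.5}$$

This set contains $(1,x_2-x_1)$. Since $\gamma\le\beta$, all its points satisfy $t\ge t_0$. In particular, $\mathcal M$ is complete.

The constants $c,\omega,t_0$ do not depend on the chosen pair. Uniformly on $\mathcal M$ we therefore have $h=O(s)$, $y-y_1=O(s)$ and $\beta=O(s^2)$. Choose $q,x_1,x_2$ so close to the reference data that, on $\mathcal M$,

$$\|x-\bar x\|<r,\qquad\|y-\bar y\|<r,\qquad(\kappa a^2+a)\frac{\beta}{r}+2a\omega\|h\|\le\frac{rt_0}{8}.\tag{4.6}$$

*Step 2: a direction in which $t$ decreases.* Fix $(t,h)\in\mathcal M$. The numbers $\|h\|$, $\beta$ and $\gamma$ are positive. Given $\varepsilon\in(0,1)$, Lemma 3.4 provides $u\in K(x,y)$ and $v\in K(x,y)^\circ$ with

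$$\langle v,u\rangle=0,\qquad\|Au+v+Ah\|\le\varepsilon,\qquad\|u\|\le\kappa a\|h\|+\kappa\varepsilon.\tag{4.7}$$

Below, the constants in $O(\varepsilon)$ may depend on $(t,h)$, but not on $\varepsilon$.

Put $k:=-h-u$. Then $\|Ak-v\|\le\varepsilon$ and $\|k\|\le\omega\|h\|+\kappa\varepsilon$. Proposition 4.2 with $\delta=\beta/r$, together with (4.6), gives

$$\langle Ak,k\rangle\ge-\tfrac18t_0\beta-O(\varepsilon).$$

Differentiate $\gamma$ and $\beta$ at $(t,h)$ in the direction $(-t,u)$. Using the symmetry of $A$ and $\langle y,u\rangle=\langle v,u\rangle=0$, we obtain

$$\dot\gamma=2\langle y,u\rangle-t^{-1}\langle Ah,h\rangle=\alpha+\beta\ge\gamma,\tag{4.8}$$

$$\dot\beta=\langle y,u\rangle+t^{-1}\langle Ah,k\rangle=-t^{-1}\big(\langle Ak,k\rangle+\langle Ak-v,u\rangle\big)\le\tfrac18\beta+O(\varepsilon).\tag{4.9}$$

*Step 3: moving within $\mathcal M$.* We have $(x,ty)\in G_0$, and $(u,v-ty)$ is a complementary pair for $K(x,ty)$. By Lemma 4.1(i), there are points

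$$(x_\tau,y_\tau)=(x,ty)+\tau(u,v-ty)+o(\tau)\in G .$$

Put $t_\tau:=(1-\tau)t$. From (4.4) and (4.7),

$$\|Ax_\tau+y_\tau-(Ax_1+t_\tau y_1)\|\le\varepsilon\tau+o(\tau).$$

Lemma 4.1(ii) now gives $h_\tau$ such that $(t_\tau,h_\tau)$ satisfies (4.4) and

$$\|h_\tau-h-\tau u\|\le2m\varepsilon\tau+o(\tau).$$

Choose first $\varepsilon$ and then $\tau$ small. By (4.7)–(4.9),

$$\|h_\tau-h\|\le\omega\tau\|h\|,\qquad\gamma(t_\tau,h_\tau)\ge(1-\tau)^{-1/2}\gamma(t,h),\qquad\beta(t_\tau,h_\tau)\le(1-\tau)^{-1/4}\beta(t,h).$$

Since $1+\omega\tau\le(1-\tau)^{-\omega}$, all three inequalities in (4.5) are preserved. Thus every $(t,h)\in\mathcal M$ admits $(t',h')\in\mathcal M$ with

$$t'<t,\qquad\|h'-h\|\le C(t-t'),\qquad\text{where }C:=\omega s\,t_0^{-\omega-1}.\tag{4.10}$$

Apply Theorem 2.1(i) to the function $(t,h)\mapsto t$ on $\mathcal M$, with constant $1/(2+2C)$. At the resulting point (4.10) is impossible. This contradiction proves (c). $\triangle$

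**Remark 4.5 (origin of the ingredients).** Estimate (3.1) is the neighborhood coderivative criterion [12, Chapter 4], written with the formula $K(x,y)^\circ\times K(x,y)$ for Fréchet normals to $G$. That formula appears in [8, Proposition 3.2] for polyhedra and in [13] for polyhedric sets in Hilbert spaces. So the equivalence of (a) and (b) is essentially known, and the new assertion is (c). Lemma 4.1(i) is a form of the differentiability theorem of [7, 11]. For $K=\mathbb R^n_+$, Theorem 3.3 corresponds to the classical copositivity of symmetric strictly semimonotone matrices [3].

## 5 Strong Regularity of Parametric Variational Inequalities

We return to (1.1), with the assumptions on the parameterization used in [8].

**Theorem 5.1 (equivalence for parametric problems).** *Let $X$ be reflexive, and let $f$ be strictly differentiable at $(\bar p,\bar x)\in\operatorname{gph}S$. Suppose that $\nabla_pf(\bar p,\bar x)$ is surjective, $\nabla_xf(\bar p,\bar x)$ is symmetric, and $\Theta$ is polyhedric around $(\bar x,-f(\bar p,\bar x))$. The following are equivalent:*

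(a) *$S$ is Lipschitz-like around $(\bar p,\bar x)$.*

(b) *(1.1) is strongly regular at $(\bar p,\bar x)$.*

(c) *$S$ has a Lipschitzian localization around $(\bar p,\bar x)$.*

**Proof.** By Theorems 2.2(ii) and 4.4, it suffices to show that (a), with modulus $\ell$, makes $\Sigma$ Lipschitz-like. This is the standard ample parameterization argument.

Put $\pi(p,x):=Ax-f(p,x)$, so that $x\in S(p)$ means $x\in\Sigma(\pi(p,x))$. Near $(\bar p,\bar x)$, the maps $\pi(\cdot,x)$ are metrically regular with a common constant $c$, by the Lyusternik–Graves theorem. The maps $\pi(p,\cdot)$ have an arbitrarily small Lipschitz constant $\varepsilon$. Take $\varepsilon\ell c\le1/2$.

Let $x\in\Sigma(q)$ and $q'$ be near the reference data. Choose $p,p'$ near $\bar p$ with $\pi(p,x)=q$, $\pi(p',x)=q'$ and $\|p'-p\|\le c\|q'-q\|$. There is $x'\in S(p')$ with $\|x'-x\|\le\ell c\|q'-q\|$. Then $x'\in\Sigma(q'')$ for $q'':=\pi(p',x')$, and $\|q'-q''\|\le\frac12\|q'-q\|$. Iteration and closedness of the graph give a point of $\Sigma(q')$ within $2\ell c\|q'-q\|$ of $x$. $\triangle$

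Next consider the minimization of $\varphi(x)-\langle a,x\rangle$ subject to $x\in\Theta$ and $g(x)+b\in\Omega$. Its KKT mapping is

$$S_{\rm KKT}(a,b):=\big\{(x,\lambda)\ \big|\ a\in\nabla\varphi(x)+\nabla g(x)^*\lambda+N(x;\Theta),\ \ \lambda\in N(g(x)+b;\Omega)\big\}.$$

**Corollary 5.2 (KKT systems).** *Let $X,Y$ be reflexive, let $\Theta\subset X$ and $\Omega\subset Y$ be polyhedric, and let $\varphi\colon X\to\mathbb R$ and $g\colon X\to Y$ be of class $C^2$. Around any point of its graph, $S_{\rm KKT}$ is Lipschitz-like if and only if it has a Lipschitzian localization.*

**Proof.** By Theorem 2.2(i), both properties are unchanged when the smooth part of $S_{\rm KKT}^{-1}$ is linearized. After a translation of the parameters, the linearized solution map is

$$\Lambda(a,b):=\{(x,\lambda)\mid a\in Hx+B^*\lambda+N(x;\Theta),\ \lambda\in N(Bx+b;\Omega)\},$$

where $H$ is the Hessian of the Lagrangian and $B:=\nabla g(\bar x)$. The operator

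$$A(x,z,\lambda):=(Hx+B^*\lambda,\,-\lambda,\,Bx-z)$$

is symmetric on $X\times Y\times Y^*$, and $\Theta\times\Omega\times Y^*$ is polyhedric. The corresponding mapping (1.2) is

$$\Sigma(a,e,-b)=\{(x,Bx+b,\lambda-e)\mid(x,\lambda)\in\Lambda(a+B^*e,b)\}.$$

It is Lipschitz-like if $\Lambda$ is. Apply Theorem 4.4 and set $e=0$. The converse is immediate. $\triangle$

The quadratic form of this $A$ vanishes on $\{0\}\times\{0\}\times Y^*$. So for infinite-dimensional $Y$, the operator is never a compact perturbation of a coercive one.

At the vertex of a cone, Section 3 leads to an explicit criterion, and polyhedricity is not needed.

**Theorem 5.3 (explicit criterion and exact bound over cones).** *Let $\Theta=K$ be a closed convex cone in a reflexive space, and let $A$ be symmetric. Put*

$$L:=K\cap(-K),\qquad V:=\operatorname{cl}(K-K),\qquad W:=\{u\in V\mid Au\in L^\perp\}.$$

*The following are equivalent:*

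(a) *$\Sigma$ is Lipschitz-like around $(0,0)$.*

(b) *$\Sigma$ is single-valued and Lipschitz continuous on $X^*$.*

(c) *$A_L$ is an isomorphism and $A$ is coercive on $W$.*

*If these conditions hold and $X$ is a Hilbert space, then*

$$\operatorname{lip}\Sigma(0,0)=\max\big\{\|A_L^{-1}\|,\|A_V^{-1}\|\big\}.\tag{5.1}$$

**Proof.** Assume (a) with modulus $\kappa$. By homogeneity, the Lipschitz-like inclusion holds globally. A cone is polyhedric at every pair $(0,y)\in G$. Hence Proposition 3.1 and Lemma 3.2 give (3.2) for $K$. In particular, $\Sigma(y)=\{0\}$ for all $y\in K^\circ$.

Let $x_1,x_2\in\Sigma(q)$ and $y_1:=q-Ax_1$. For $0\le i\le n$ put $q_i:=\frac inAx_1+y_1$, so that $\frac inx_1\in\Sigma(q_i)$. Starting from $\xi_n:=x_2$, choose $\xi_{i-1}\in\Sigma(q_{i-1})$ with $\|\xi_{i-1}-\xi_i\|\le\kappa\|Ax_1\|/n$. Then $\xi_0=0$. By (4.2) and symmetry, the numbers $w_i:=E_{q_i}(\xi_i)-E_{q_i}(\frac inx_1)$ satisfy

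$$w_i-w_{i-1}=-\tfrac1n\big\langle Ax_1,\xi_i-\tfrac inx_1\big\rangle+O(n^{-2})=\tfrac1n\langle q_i-A\xi_i,x_1\rangle+O(n^{-2})\le O(n^{-2}).$$

Here we used $\langle y_1,x_1\rangle=0$ and $q_i-A\xi_i\in K^\circ$. Summing and letting $n\to\infty$ gives $E_q(x_2)\le E_q(x_1)$. Interchanging the two points gives equality. Lemma 4.3(ii) and homogeneity now prove (b), with constant $\kappa$.

To derive (c), note that $A_L$ is an isomorphism by Lemma 3.4(i). Let $x_1,x_2\in K\cap W$, and apply Lemma 3.4(ii) with $q=Ax_1$ and $w=x_2$. By (b), the approximate solutions tend to $\Sigma(q)=x_1$. Hence

$$0\le E_q(x_2)-E_q(x_1)=\tfrac12\langle A(x_2-x_1),x_2-x_1\rangle .$$

Such differences are dense in $W=PV$, where $P$ is the projection from that lemma. So $A$ is positive semidefinite on $W$.

For $x\in K$ and $\nu\in V^\perp$ we have $\Sigma(Ax+\nu)=x$. Thus (b) gives $\|u\|\le\kappa\|A_Vu\|$ on $V$. For $u\in W$ and $z\in V$, the Cauchy–Schwarz inequality on $W$ yields

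$$\langle Au,z\rangle^2=\langle Au,Pz\rangle^2\le\langle Au,u\rangle\,\|A\|\,\|P\|^2\|z\|^2 .$$

These two estimates prove coercivity on $W$. We have also obtained the inequality "$\ge$" in (5.1).

Now assume (c). For $U\in\{L,W,V\}$ put $R_Uq:=A_U^{-1}(q|_U)$. Then $V=L\oplus W$ and $R_V=R_L+R_W$. Let $\Pi$ be the projection onto $K\cap W$ in the Hilbert space $(W,\langle A\cdot,\cdot\rangle)$. Splitting the variational inequality along $L$ and $W$ gives

$$\Sigma(q)=R_Lq+\Pi(R_Wq),$$

which proves (b) and (a).

Finally, put $e:=q-q'$ and $b:=\Pi(R_Wq)-\Pi(R_Wq')$. Firm nonexpansiveness of $\Pi$ gives $\langle Ab,b\rangle\le\langle e,b\rangle$. Define the symmetric operator $R:=R_L+\langle\cdot,b\rangle b/\langle e,b\rangle$, omitting the last term if $b=0$. Then $Re=\Sigma(q)-\Sigma(q')$. By Cauchy–Schwarz, $R_L\le R\le R_V$ as quadratic forms. In a Hilbert space this implies $\|R\|\le\max\{\|R_L\|,\|R_V\|\}$, which completes the proof of (5.1). $\triangle$

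We now drop symmetry and determine how large a skew part can always be tolerated.

**Theorem 5.4 (sharp threshold for nonsymmetric operators).** *Let $X$ be reflexive. Suppose that either $\Theta$ is polyhedric around $(\bar x,\bar y)$, or $\Theta$ is a closed convex cone and $(\bar x,\bar y)=(0,0)$. If $\Sigma$ is Lipschitz-like around $(\bar q,\bar x)$ and*

$$\|A-A^*\|\cdot\operatorname{lip}\Sigma(\bar q,\bar x)<2,\tag{5.2}$$

*then $\Sigma$ has a Lipschitzian localization. The conclusion can fail when the product equals $2$, both for a polyhedral set and for a pointed cone in $\ell^2$.*

**Proof.** Put $J:=(A-A^*)/2$, $\ell:=\operatorname{lip}\Sigma(\bar q,\bar x)$ and $A_s:=A-sJ$ for $s\in[0,1]$. By Theorem 2.2(i), the solution map for $A_s$ is Lipschitz-like around $(A_s\bar x+\bar y,\bar x)$, with exact bound at most $\ell':=\ell/(1-\ell\|J\|)$.

The operator $A_1$ is symmetric, so its solution map has a Lipschitzian localization by Theorem 4.4 or 5.3. Theorem 2.2(i) transfers this property from $s$ to $s'$ whenever $|s-s'|\,\|J\|\,\ell'<1$. Finitely many such steps reach $s=0$.

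For sharpness, let $A(x_0,x_1,\dots):=(x_1,x_2,\dots)$ on $\ell^2$, and let $e_0:=(1,0,\dots)$. Then $\|A-A^*\|\le2$. For $\Theta=\ell^2$, the mapping $\Sigma(q)=A^*q+\mathbb Re_0$ is Lipschitz-like with modulus $1$ and is not locally single-valued.

For a pointed example, put $k_\lambda:=(1,\lambda,\lambda^2,\dots)$, $I:=[1/4,1/2]$ and

$$K:=\{x\in\ell^2\mid\langle k_\lambda,x\rangle\ge0\text{ for all }\lambda\in I\}.$$

This cone is pointed by the identity theorem for power series. Its polar consists of the vectors $-\int_Ik_\lambda\,d\mu$, where $\mu$ is a finite nonnegative measure. Indeed, the cone of these vectors is closed, because the initial coordinate controls the mass of $\mu$.

Such a vector belongs to $N(x;K)$ exactly when $\mu$ is concentrated on the zeros of $\lambda\mapsto\langle k_\lambda,x\rangle$. Since $Ak_\lambda=\lambda k_\lambda$, it follows that $A\,N(x;K)=N(x;K)$. Therefore

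$$\Sigma(q)=\{\Pi_Kz\mid Az=q\}=\Pi_K(A^*q+\mathbb Re_0),$$

where $\Pi_K$ is the metric projection. This mapping is Lipschitz-like with modulus $1$, whereas $\Sigma(0)\supset\mathbb R_+e_0$.

In both examples the product in (5.2) at $(0,0)$ is at most $2$. By the first part of the theorem, it equals $2$. $\triangle$

**Remark 5.5 (comparison with known results).** Theorem 5.1 answers the question of [8, Remark 5.10] affirmatively for symmetric Jacobians, with polyhedra replaced by polyhedric sets. The three-dimensional example of [10] shows that polyhedricity cannot simply be omitted.

For symmetric problems over polyhedra in $\mathbb R^n$, the characterization of strong regularity by positive definiteness on a subspace is due to Robinson [15]. Theorem 5.3 obtains a condition of this kind from the Lipschitz-like property alone, at the vertex of any closed convex cone in a reflexive space. Unlike the criteria of [8, Section 5], it involves no enumeration of index sets.

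**Remark 5.6 (limitations and further questions).** Condition (5.2) is sufficient and its constant is optimal, but it is not necessary. In particular, our results do not contain the finite-dimensional theorem of [4] for arbitrary nonsymmetric matrices.

The pointed example in Theorem 5.4 shows that, for general cones, injectivity on the lineality space cannot replace symmetry. We do not know whether strong regularity over a polyhedric set follows whenever the solution maps for both $A$ and $A^*$ are Lipschitz-like at the same point of $G$.
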